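# Derivatives of the spike-triggered average in one-variable neurons at weak noise: from exact eigenmodes to an exponential lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When a neuron is linear below threshold, the spike-triggered average and its time derivatives typically span the stimulus features that make it fire. We determine how far this principle survives nonlinearity for neurons with one dynamical variable and an analytic current–voltage relation. We work in the limit of weak white noise, triggering at a voltage strictly between rest and the dynamical threshold.

For the quadratic integrate-and-fire neuron the principle is exact. Once timing jitter is removed, the orthogonalized derivatives are the eigenmodes of the spike-triggered covariance, in order of significance. We find all the eigenvalues, and all neurons of our class with this property.

The property is fragile. For some strictly convex neurons arbitrarily close to the quadratic one, $k$ derivatives miss a direction whose variance differs from the prior by a fraction at least $c/\log k$, although $k$ well-chosen features leave only $O(k^{-2})$. Up to a factor $(\log\log k)^3$, this is the worst rate in the class.

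## 1 Introduction

Reverse correlation describes a neuron by the stimulus features that precede its spikes. The spike-triggered average (STA) gives one feature, and the eigenmodes of the spike-triggered covariance (STC) give others [1]. Hong, Agüera y Arcas and Fairhall [2] showed that these measurements are related. If the subthreshold dynamics are linear, the feature space is closed under differentiation, apart from a singular term at the spike. It can then typically be recovered from the STA and its successive derivatives. They found numerically that the derivatives also match three modes of the Hodgkin–Huxley model, and they attributed further modes of their nonlinear models to higher order kernels.

Later work on nonlinear excitable neurons has computed the STA, by large deviations at weak noise [3, 4] and by stochastic linearization at finite noise [5]. Their covariance modes have been studied by simulation [6]. For regularly firing neurons, both statistics have been related to the phase-resetting curve [7, 8]. To our knowledge, two questions remain open. Can the derivatives of the STA also give the nonlinear modes of an excitable neuron? When they do not, how many derivatives are needed?

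We answer both for analytic one-variable neurons at weak noise. Theorems 1 and 2 identify the neurons for which the derivatives give the modes exactly. Theorem 3 gives lower bounds for strictly convex neurons, and Theorem 4 shows that the strongest of these is nearly sharp.

### 1.1 One-variable spiking models

The voltage obeys

$$dv/dt=f(v)+I(t),\qquad \langle I(t)I(t')\rangle=\sigma^2\delta(t-t'). \tag{1}$$

Throughout, a *neuron* is a function $f$ that is real analytic near $[0,1]$ and satisfies

$$f(0)=f(1)=0,\qquad f<0\ \text{ on }(0,1),\qquad \lambda_0=-f'(0)>0,\qquad \lambda_1=f'(1)>0 .$$

Thus $0$ is rest and $1$ is the dynamical threshold. A spike is registered at a fixed level $v_s\ge1$. As in [2], we consider isolated spikes and do not model the reset. We continue $f$ to the whole line with $f'$ and $f''$ continuous and bounded, and with $vf(v)\le -cv^2$ for large $|v|$. Then Eq. (1) has a stationary solution. Our results do not depend on the continuation.

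Write $\lambda=\min(\lambda_0,\lambda_1)$ and $\Lambda=\max(\lambda_0,\lambda_1)$. Norms and inner products are those of $L^2(\mathbb R)$, and $H^1$ is the space of $z$ with $z,z'\in L^2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the neuron, but not on the number $k$ of derivatives.

### 1.2 White noise analysis at low variance

Following the backtracing procedure of [2], we time each spike by a passage through a level $\theta$ on its way up. We take $0<\theta<1$. The *spike-triggered ensemble* is the stationary process conditioned on $v(0)=\theta$ and on subsequently reaching $v_s$ before $0$.

Let $v_*$ solve $v_*'=-f(v_*)$ with $v_*(0)=\theta$, and put

$$m=2v_*',\qquad w=m'/m=-f'(v_*),\qquad b=-2w'=f''(v_*)\,m. \tag{2}$$

Near rest, $-1/f(v)-1/(\lambda_0v)$ is analytic. Integrating and inverting shows that, for large negative $t$, $m$ is a convergent power series in $e^{\lambda_0t}$ that begins with the linear term. The same holds with $e^{-\lambda_1t}$ for large positive $t$. Hence $m\asymp e^{\lambda_0t}$ for $t\le0$, and $m\asymp e^{-\lambda_1t}$ for $t\ge0$.

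Define

$$Jg(t)=\frac1{m(t)}\begin{cases}\ \ \int_{-\infty}^t mg,&t<0,\\[2pt] -\int_t^\infty mg,&t\ge 0,\end{cases}\qquad\qquad Rg=g-2J(wg). \tag{3}$$

The kernel of $J$ is $O(e^{-\lambda|t-t'|})$, so both operators are bounded. When $g\perp m$, the two formulas for $Jg$ agree at all times.

**Proposition 1.** *Let $g$ be smooth with compact support. In the spike-triggered ensemble, as $\sigma\to0$, the variable $\sigma^{-1}\int g\,(I-m)\,dt$ converges in law, with its first two moments, to a centered Gaussian of variance $\|Rg\|^2$.*

So the limiting STA is $m$, as expected from [3, 4], and the covariance in units of $\sigma^2$ is $R^*R$. Gaussian fluctuations about an escape path are familiar from the prehistory problem [9]. Appendix A proves the form needed here.

A small timing error adds a multiple of $m'$ to a sample, and dejittering [10] removes this component to first order. With $P$ the projection onto $(m')^\perp$, we define the dejittered STC, minus the prior, by

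$$C=PR^*RP-1. \tag{4}$$

It differs from the raw STC, $R^*R-1$, by an operator of rank at most two. Changing $\theta$ only translates $m$ and $C$ in time.

For a space $K$ of candidate features containing $m$ and $m'$, the largest fractional change of variance that $K$ misses is

$$\operatorname{err}(K)=\sup\{|\langle g,Cg\rangle|:\ g\perp K,\ \|g\|=1\}.$$

This number is the same for the raw and dejittered STC. We study

$$K_k=\operatorname{span}\{m,m',\dots,m^{(k)}\},\qquad \varepsilon_k=\operatorname{err}(K_k),\qquad k\ge1 .$$

## 2 Covariance of a nonlinear neuron

We first express $C$ through the curvature of $f$. For $z\in H^1$, let $A_\pm z=z'\pm wz$. Then $A_+^*=-A_-$, and integration by parts gives

$$\langle A_+z,A_+y\rangle-\langle A_-z,A_-y\rangle=\int bzy. \tag{5}$$

Since $mA_+z=(mz)'$, the map $A_+$ is an isomorphism from $H^1$ onto $m^\perp$, with inverse $J$. By duality, $A_-$ maps $H^1$ onto $L^2$, with kernel spanned by $m$.

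If $g\perp m'$, then $wg\perp m$, so $\langle J(wg),A_-z\rangle=-\langle wg,z\rangle$. Therefore

$$\langle Rg,A_-z\rangle=\langle g,A_+z\rangle\qquad(g\perp m',\ z\in H^1). \tag{6}$$

Let $\mathcal H=\{m,m'\}^\perp$, and define a self-adjoint operator $T$ on $m^\perp$ by

$$\langle g,Th\rangle=\int b\,(Jg)(Jh).$$

**Lemma 1.** *We have $Cm=-m$, $Cm'=-m'$ and $Tm'=m'$. On $\mathcal H$, the operator $1-T$ is positive with bounded inverse, and $C=T(1-T)^{-1}$. For $g\in\mathcal H$,*

$$\langle g,Cg\rangle\ge\langle g,Tg\rangle,\qquad |\langle g,Cg\rangle|\lesssim\int e^{-\lambda|t|}(Jg)^2dt. \tag{7}$$

*Proof.* Since $Jm'=m/2$, we have $Rm=0$. Together with $Pm'=0$, this gives the first two identities.

The map $S=A_-J$ takes $m^\perp$ onto $L^2$, with kernel spanned by $m'$. By Eq. (5), $S^*S=1-T$. Thus $Tm'=m'$, and $S:\mathcal H\to L^2$ is an isomorphism. Eq. (6) gives $\langle Rg,Sh\rangle=\langle g,h\rangle$ on $\mathcal H$. So $R=(S^*)^{-1}$ there, and $1+C=(1-T)^{-1}$.

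For Eq. (7), write $C=T+T(1-T)^{-1}T$. Both $|\langle g,Tg\rangle|$ and $\|Tg\|^2$ are $\lesssim\int|b|(Jg)^2$, and $|b|\lesssim e^{-\lambda|t|}$. ∎

This gives a benchmark for the derivatives.

**Proposition 2.** *For every neuron and every $k\ge1$, some space $K\ni m,m'$ of dimension at most $k+1$ has $\operatorname{err}(K)\lesssim k^{-2}$.*

*Proof.* Divide each interval $[j,j+1]$ into $n_j=\lfloor ne^{-\lambda|j|/2}\rfloor$ equal pieces, omitting those with $n_j=0$. Require $g\in\mathcal H$, and require $z=Jg$ to have mean zero on every piece. These are $O(n)$ bounded linear conditions on $g$.

Use the Poincaré inequality on each piece, and use $e^{-\lambda|j|}<n^{-2}$ on the omitted intervals. This gives

$$\int e^{-\lambda|t|}z^2\lesssim n^{-2}\|z\|_{H^1}^2\lesssim n^{-2}\|g\|^2 .$$

Now take $n\asymp k$ and apply Eq. (7). ∎

## 3 Quadratic integrate-and-fire model and its relatives

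### 3.1 Exact eigenmodes

Let $n_0,n_1$ be positive integers, and put $\alpha=1/n_0$, $\beta=1/n_1$ and $\kappa=\alpha+\beta$. With $B$ the beta function, define $f$ parametrically by

$$v=\frac1{B(\alpha,\beta)}\int_0^x y^{\alpha-1}(1-y)^{\beta-1}dy,\qquad f(v)=-\frac{x^\alpha(1-x)^\beta}{B(\alpha,\beta)},\qquad 0\le x\le1. \tag{8}$$

Near $x=0$, both $v$ and $f$ are analytic functions of $x^{\alpha}$ with a simple zero. Near $x=1$, the same is true of $1-v$ and $f$ as functions of $(1-x)^\beta$. So $f$ is a neuron. The family includes some standard models:

| $(n_0,n_1)$ | $f(v)$, up to a positive factor | Model |
|---|---|---|
| $(1,1)$ | $-v+v^2$ | quadratic integrate-and-fire |
| $(n,1)$ | $-v+v^{n+1}$ | power-law spike initiation |
| $(2,2)$ | $-\sin\pi v$ | overdamped pendulum |

**Theorem 1.** *For the neurons (8), Gram–Schmidt orthogonalization of $m,m',m'',\dots$ gives a complete set of eigenmodes of $C$. In the same order, the eigenvalues are*

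$$\gamma_0=\gamma_1=-1,\qquad \gamma_k=\frac{2\kappa}{(k-1)(k+2\kappa)}\quad(k\ge2).$$

*In particular, $\varepsilon_k=\gamma_{k+1}$.*

For the quadratic neuron, $\varepsilon_k=4/(k(k+5))$, and the spectrum is

$$-1,\ -1,\ \tfrac23,\ \tfrac27,\ \tfrac16,\ \tfrac19,\ \dots$$

The two negative modes are a filter and its derivative, as in the threshold-crossing models of [2]. Nonlinearity adds infinitely many positive modes, and each further derivative supplies the next one.

*Proof.* Along $v_*$, Eq. (8) gives

$$x'=x(1-x),\qquad m\propto x^\alpha(1-x)^\beta,\qquad w=\alpha-\kappa x,\qquad b=2\kappa x(1-x).$$

Differentiation sends $mx^j$ to $m$ times a polynomial with leading term $-(j+\kappa)x^{j+1}$. Hence $K_k$ consists of $m$ times the polynomials in $x$ of degree at most $k$. The union of these spaces is dense, because $m^2dt\propto x^{2\alpha-1}(1-x)^{2\beta-1}dx$ is a finite measure on $[0,1]$.

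For $j\ge1$, let

$$g_j=A_+(mx^{j-1})=m\,[-(j-1+2\kappa)x^j+\text{lower powers}].$$

Then $g_1,\dots,g_k$ form a basis of $K_k\cap m^\perp$. Put $h_j=m(-2\kappa x^j/j+c_j)$, with the constant $c_j$ chosen so that $h_j\perp m$. Direct differentiation gives $-A_-h_j=bmx^{j-1}=b\,Jg_j$. So $\langle h_j,A_+y\rangle=\int b\,(Jg_j)\,y$ for all $y\in H^1$, which means that $Tg_j=h_j$.

Thus $T$ preserves every $K_k\cap m^\perp$. Comparing leading coefficients, it is triangular with diagonal entries

$$\mu_j=\frac{2\kappa}{j(j-1+2\kappa)} .$$

Being self-adjoint, it is diagonal in the Gram–Schmidt basis. Lemma 1 gives $\gamma_j=\mu_j/(1-\mu_j)$ for $j\ge2$. ∎

The modes are $m$ times Jacobi polynomials in $x$. These functions were studied as bases for spectral methods by Iserles and Webb [11], who established their behavior under differentiation. In the quadratic case the eigenvalue problem is of Pöschl–Teller type, as in the fluctuation theory of band tails in a white noise potential [12]. The new point is that this basis diagonalizes the spike-triggered covariance.

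### 3.2 Uniqueness of the family

A single relation between the STA and the STC excludes all other examples.

**Theorem 2.** *Every neuron satisfies*

$$Cm''=P\big[(m')^2/m\big]. \tag{9}$$

*The space $K_2$ is invariant under $C$ if and only if $f$ is a positive multiple of one of the functions (8). If $f$ is a polynomial on $[0,1]$, the same is true with any single $K_k$, $k\ge2$, in place of $K_2$.*

*Proof.* We have $m''\perp m'$, and Eq. (3) gives $Rm''=m''-(m')^2/m=A_-m'$. By Eq. (6),

$$(1+C)m''=PA_+m'=m''+P[(m')^2/m],$$

which is Eq. (9).

The "if" statements follow from Theorem 1, since multiplying $f$ by a constant changes only the unit of time.

Conversely, if $K_k$ is invariant for some $k\ge2$, then $mw^2\in K_k$ by Eq. (9). Suppose first that $f$ is a polynomial of degree $D$. Then $m^{(j)}/m=\phi_j(v_*)$, where $\phi_0=1$ and $\phi_{j+1}=-(f\phi_j)'$. So $\phi_j$ has degree exactly $j(D-1)$. Since $(f')^2$ has degree $2(D-1)$, we get $mw^2\in K_2$.

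In either case of the theorem, therefore,

$$w^2=c_0+c_1w+c_2(w'+w^2).$$

The function $w$ runs from $\lambda_0$ to $-\lambda_1$, so $c_2\ne0$. Thus $w'$ is a nonzero polynomial in $w$ of degree at most two, and it vanishes at both limits:

$$w'=-c(\lambda_0-w)(w+\lambda_1),\qquad c>0.$$

Choose the unit of time so that $c(\lambda_0+\lambda_1)=1$. Then $x=(\lambda_0-w)/(\lambda_0+\lambda_1)$ satisfies $x'=x(1-x)$, and $m\propto x^{\lambda_0}(1-x)^{\lambda_1}$. Since $m=2v_*'=-2f(v_*)$, we obtain Eq. (8) with $\alpha=\lambda_0$ and $\beta=\lambda_1$.

Finally, $f'(v)-f'(0)=\kappa x\asymp v^{1/\alpha}$ near rest. Analyticity forces $1/\alpha$ to be an integer. The same argument at threshold applies to $1/\beta$. ∎

The last step also shows that the quadratic neuron is the only member of the family with $f''\neq0$ at both fixed points.

## 4 General nonlinear neurons

Outside this family, the derivatives could still be a good approximate basis. We now show that they can fall far short of Proposition 2. Write $\hat g(s)=\int g(t)e^{-st}dt$. The transform $\hat m$ is analytic for $|\operatorname{Re}s|<\lambda$, and $\hat m(0)=2$.

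**Theorem 3.** *Suppose that $f''>0$ on $[0,1]$. Then, for large $k$:*

*(a) $\varepsilon_k\gtrsim(k\log k)^{-2\lambda/\Lambda}$.*

*(b) If $\hat m(i\omega_0)=0$ for some real $\omega_0$, then $\varepsilon_k\gtrsim1/\log k$.*

By (a), a strictly convex neuron loses a power of $k$ whenever its rates at rest and at threshold differ. Two standard models illustrate this.

- The FitzHugh–Nagumo cubic with frozen recovery variable, $f=-v(1-v)(1-av)$ with $0<a<1/2$, has $\lambda/\Lambda=1-a$.
- The exponential integrate-and-fire neuron, $f=-v+(e^{av}-1)/(e^a-1)$ with $a\ge2$, has $\lambda/\Lambda<1/(a-1)$. The exponent tends to zero as spike onset becomes sharper.

### 4.1 The time window of $k$ derivatives

Both bounds arise because $K_k$ effectively reaches only to times

$$L_k=\frac2\Lambda\log(k\log k).$$

The faster rate limits this window on both sides. The precise statement is as follows, and is proved in Appendix B.

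**Lemma 2.** *Let $\Gamma$ be the boundary of a rectangle $|\operatorname{Re}s|\le r$, $|\operatorname{Im}s|\le\Omega$, with $0<r\le\lambda/2$. Suppose that $\hat m$ has no zero on $\Gamma$. Then, for $k\ge3$, $h\in K_k$ and $s\in\Gamma$,*

$$|\hat h(s)|\lesssim|\operatorname{Re}s|^{-1/2}e^{L_k|\operatorname{Re}s|}\,\|h\|,$$

*with a constant depending on $\Gamma$.*

Such rectangles exist with $\Omega$ arbitrarily large, since the zeros of $\hat m$ are isolated. We will also use the elementary bound

$$\int_\Gamma|\operatorname{Re}s|^{-1/2}e^{-a|\operatorname{Re}s|}\,|ds|\lesssim a^{-1/2}\qquad(a\ge1). \tag{10}$$

### 4.2 Features that the derivatives miss

*Proof of Theorem 3.* Here $b\asymp m>0$. Let $Q_k$ be the projection onto $K_k^\perp$. For smooth, compactly supported $\varphi$, put $g=Q_k\varphi$. Then

$$\|g\|^2=\langle g,\varphi\rangle=-\langle Jg,A_-\varphi\rangle .$$

By Eq. (7), $\int b(Jg)^2\le\varepsilon_k\|g\|^2$. The Cauchy–Schwarz inequality now gives

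$$\varepsilon_k\ \ge\ \|Q_k\varphi\|^2\Big/\int\frac{(A_-\varphi)^2}{b}. \tag{11}$$

(a) Fix $\varphi$ of norm one. Choose $\Gamma$ so that the part of $\varphi$ at frequencies above $\Omega$ has norm at most $1/4$. Let $\varphi_\tau=\varphi(\cdot-\tau)$, where $|\tau|=L_k+a$. For $h\in K_k$ of norm one,

$$\langle h,\varphi_\tau\rangle=\frac1{2\pi i}\int_{i\mathbb R}\hat h(s)\hat\varphi(-s)e^{s\tau}ds .$$

Move the segment $[-i\Omega,i\Omega]$ to the half of $\Gamma$ on which $|e^{s\tau}|\le1$. Lemma 2 and Eq. (10) give

$$|\langle h,\varphi_\tau\rangle|\le\tfrac14+O(a^{-1/2}).$$

For a large fixed $a$, it follows that $\|Q_k\varphi_\tau\|^2\ge3/4$.

Choose the sign of $\tau$ toward the end at which $m$ decays at rate $\lambda$. Then $b\asymp e^{-\lambda L_k}$ on the support of $\varphi_\tau$. Eq. (11) gives $\varepsilon_k\gtrsim e^{-\lambda L_k}$, as claimed.

(b) Put $s_0=i\omega_0$, and take $\Omega>|\omega_0|$. Fix $\varphi$ of norm one with $\hat\varphi(s_0)\ne0$, and write $g=Q_k\varphi=\varphi-h$. Since $\hat h$ is a polynomial times $\hat m$, we have $\hat g(s_0)=\hat\varphi(s_0)$. Since $\|h\|\le1$, the bound $|\hat g(s)|\lesssim|\operatorname{Re}s|^{-1/2}e^{L_k|\operatorname{Re}s|}$ holds on $\Gamma$.

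With $\tau=2L_k$, consider

$$X=\frac1{2\pi i}\int_{-i\Omega}^{i\Omega}\hat g(s)\,\frac{e^{\tau(s-s_0)}-e^{-\tau(s-s_0)}}{s-s_0}\,ds .$$

Cauchy–Schwarz and Plancherel give $|X|\lesssim\sqrt\tau\,\|g\|$.

On the other hand, the integrand is analytic, so we may move the path to the right half of $\Gamma$. We then move the first exponential term alone to the left half, collecting its residue at $s_0$. By Eq. (10),

$$X=\hat\varphi(s_0)+O(L_k^{-1/2}).$$

Hence $\|g\|^2\gtrsim1/L_k$, and Eq. (11) finishes the proof. ∎

## 5 Hyperbolic cosine model

The hypothesis of Theorem 3(b) holds arbitrarily close to the exactly solvable case. For $\ell>0$, let

$$f_\ell(v)=\frac{\cosh(\ell(2v-1))-\cosh\ell}{2\ell\sinh\ell}. \tag{12}$$

This neuron is strictly convex, with $\lambda_0=\lambda_1=1$. As $\ell\to0$, it converges on $[0,1]$, with all derivatives, to $-v+v^2$.

Up to a time shift, its escape path is

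$$v_*(t)=\frac1{2\ell}\log\frac{1+e^{t+\ell}}{1+e^{t-\ell}} .$$

Indeed, $v_*'$ and $-f_\ell(v_*)$ both equal $\sinh\ell/[2\ell(\cosh t+\cosh\ell)]$. This path is the average of the logistic function over $[t-\ell,t+\ell]$, and the logistic function is the escape path of the quadratic neuron. Therefore

$$\hat m(i\omega)=\frac{\sin\ell\omega}{\ell\omega}\,\hat m_{\rm quadratic}(i\omega),$$

which vanishes at $\omega=\pi/\ell$.

**Corollary.** *For every $\ell>0$, the neuron (12) has $\varepsilon_k\ge c_\ell/\log k$ for all $k\ge2$, with $c_\ell>0$. Reducing the error to a small $\delta$ requires at least $e^{c_\ell/\delta}$ derivatives of the STA, whereas $O(\delta^{-1/2})$ suitably chosen features suffice.*

This follows from Theorem 3(b), the monotonicity of $\varepsilon_k$, and Proposition 2. No neuron of our class has a much worse rate.

**Theorem 4.** *Every neuron, convex or not, satisfies $\varepsilon_k\lesssim(\log\log k)^3/\log k$ for large $k$.*

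The proof is in Appendix C.

## 6 Summary

For analytic one-variable neurons at weak noise, the derivative principle of [2] always survives in a qualitative sense: the error $\varepsilon_k$ tends to zero. For the family (8), and only for it, the orthogonalized derivatives are exactly the dejittered covariance modes. Among strictly convex neurons, unequal rates at the two fixed points cost a power of $k$. A zero in the spectrum of the STA makes the required number of derivatives exponential.

These losses occur even when the STA is known exactly, so more data cannot remove them. Eq. (9) also gives a prediction with no fitted parameters: apart from the jitter direction, the STC maps the second derivative of the STA to $(\mathrm{STA}')^2/\mathrm{STA}$.

We have not treated finite noise or several dynamical variables. Nor have we treated triggers at or above the dynamical threshold, where timing jitter persists as $\sigma\to0$ [13]. We do not claim that the exponent in Theorem 3(a) is sharp, and a factor $(\log\log k)^3$ separates Theorems 3(b) and 4.

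## Appendix A. The weak-noise limit

We prove Proposition 1. Given $v(0)=\theta$, the past and future are independent. A stationary one-dimensional diffusion is reversible, so $v(-t)$, $t\ge0$, solves Eq. (1) from $\theta$.

Until it reaches $v_s$, the future is the Doob transform with drift $f+\sigma^2Z'/Z$, where

$$Z(v)=\int_0^ve^{2U(y)/\sigma^2}dy,\qquad U'=-f .$$

Afterwards it obeys Eq. (1). Since $U$ is increasing on $[0,1]$, Laplace's method at the endpoint gives $Z/Z'=\sigma^2/(2|f|)+O(\sigma^4)$, uniformly on compact subsets of $(0,1)$. On such sets the forward drift is therefore $-f+O(\sigma^2)$.

Fix an interval $[-t_1,t_1]$ containing the support of $g$. Let $W$ be the two-sided Brownian motion driving the two halves. On the event $\sup_{|t|\le t_1}|W|\le\sigma^{-1/4}$, Gronwall's inequality, applied up to the exit from a fixed neighborhood of $v_*$, gives $v-v_*=O(\sigma^{3/4})$. For small $\sigma$ that exit therefore does not occur. A second application gives $v=v_*+\sigma z+O(\sigma^{3/2})$, where

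$$z(t)=m(t)\int_0^t\frac{dW}{m}$$

solves the linearized equations.

The complementary event has probability $O(e^{-c/\sqrt\sigma})$. The fourth moment of $\sup_{|t|\le t_1}|v|$ is bounded, since the conditioned part of the path lies in $[0,v_s]$ and the other parts have Lipschitz drift. So the complementary event contributes $o(\sigma)$ in root mean square. In the same sense,

$$\int gI=-\int\big(vg'+f(v)g\big)=\langle m,g\rangle-\sigma\langle z,A_-g\rangle+o(\sigma).$$

Finally, $A_-g=A_+g-2wg$ gives $JA_-g=Rg$. Exchanging the order of integration,

$$-\langle z,A_-g\rangle=\int(JA_-g)\,dW=\int Rg\,dW .$$

This variable is centered Gaussian with variance $\|Rg\|^2$. ∎

## Appendix B. Transforms of the derivatives

We prove Lemma 2. Integrating the power series of §1.2 term by term gives, for some $t_0>0$ and absolutely summable $a_j,a_j'$,

$$\hat m(s)=e^{st_0}\sum_{j\ge1}\frac{a_j}{j\lambda_0-s}+\int_{-t_0}^{t_0}me^{-st}dt+e^{-st_0}\sum_{j\ge1}\frac{a_j'}{j\lambda_1+s}. \tag{13}$$

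So $\hat m$ is meromorphic. It is $O(e^{t_0|\operatorname{Re}s|})$ at distance at least $\lambda/2$ from the points $j\lambda_0$ and $-j\lambda_1$, $j\ge1$. Reversing time if necessary, assume that $\Lambda=\lambda_0$.

Write $h=p(\partial_t)m$, where $\deg p\le k$ and $\|h\|=1$. Since $\hat m(0)\neq0$, the $L^2$ norm of $p$ on a fixed segment of the imaginary axis is bounded. Expand $p$ in Legendre polynomials on that segment, and use $|P_j(z)|\le(1+2|z|)^j$. This gives

$$|p(s)|\le\big(c(1+|s|)\big)^k\qquad(s\in\mathbb C).$$

As in proofs of the Müntz–Szász theorem, we cancel the poles with a Blaschke product. Let $N=\lceil c'k\log k\rceil$, $\xi_N=(N+\frac12)\Lambda$, and

$$G(s)=\frac{p(s)\hat m(s)\,e^{-(t_0+1)s}}{(1+s)(1+s/k)^k}\prod_{j=1}^N\frac{j\Lambda-s}{j\Lambda+s}.$$

In the strip $0\le\operatorname{Re}s\le\xi_N$, this function is analytic and decays at least like $1/|s|$. On the left edge, $|G|\le|\hat h|$. On the right edge, if $c'$ is large enough,

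$$|G(s)|\lesssim\frac{(\sqrt2\,ck)^ke^{-\xi_N}}{|1+s|}\le\frac1{|1+s|}.$$

Thus $G$ has bounded $L^2$ norm on both edges. Cauchy's formula and Cauchy–Schwarz give $|G(s)|\lesssim\xi^{-1/2}$ for $0<\xi=\operatorname{Re}s\le r$.

On the right half of $\Gamma$,

$$\prod_{j\le N}\Big|\frac{j\Lambda+s}{j\Lambda-s}\Big|\le\prod_{j\le N}\frac{j\Lambda+\xi}{j\Lambda-\xi}\lesssim N^{2\xi/\Lambda}\lesssim e^{L_k\xi}.$$

The other factors of $\hat h/G$ are bounded there, uniformly in $k$. This proves the lemma on the right half.

For the left half, put $h_1=p(-\partial_t)m$. Since $p$ is real, Plancherel gives $\|h_1\|=1$. Moreover,

$$\hat h(s)=\hat h_1(-s)\,\frac{\hat m(s)}{\hat m(-s)},$$

and the ratio is bounded on $\Gamma$. Apply the bound just proved to $h_1$. ∎

## Appendix C. An upper bound for all neurons

We prove Theorem 4. In the frequency domain this is a problem of weighted polynomial approximation. Logarithmic rates are known for the weight $e^{-|\omega|}$ [14]. Here we must also allow for zeros of $\hat m$.

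Let $g\perp K_k$ with $\|g\|=1$.

**Step 1: a small cross-correlation.** By §1.2, $m$ extends analytically to a strip $|\operatorname{Im}t|<d$, with uniform exponential decay. So

$$\psi(\tau)=\int g(t)m(t-\tau)\,dt$$

is bounded and analytic in that strip, and has a zero of order at least $k+1$ at $0$. The Schwarz lemma gives $|\psi(\tau)|\lesssim|\tanh(\pi\tau/4d)|^{k}$. Put $L=(d/\pi)\log k$. Since $\tanh y\le1-e^{-2y}$ for $y\ge0$,

$$|\psi|\lesssim e^{-\sqrt k}\quad\text{on }[-L,L]. \tag{14}$$

Also $\|\psi\|\le2$, and $\hat\psi(s)=\hat g(s)\hat m(-s)$ on the imaginary axis.

**Step 2: a contour avoiding the zeros.** By Eq. (13), the function

$$D(s)=\hat m(s)\,\frac{\sin(\pi s/\lambda_0)\sin(\pi s/\lambda_1)}{s^2}$$

is entire of exponential type, with $D(0)\ne0$. For large $Y$, Jensen's formula shows that it has $O(Y)$ zeros $s_i$ in $|s|\le8Y$.

Write $D=D_1\prod(s-s_i)$. The maximum principle on $|s|\le9Y$ gives $|D_1|\le e^{O(Y)}$, while $|D_1(0)|\ge e^{-O(Y\log Y)}$. Harnack's inequality then gives $|D_1|\ge e^{-O(Y\log Y)}$ on $|s|\le4Y$.

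By the pigeonhole principle, there is a centered rectangle $\Delta$, of half-width in $[\lambda/4,\lambda/2]$ and half-height in $[Y,2Y]$, whose boundary is at distance $\gtrsim1/Y$ from every $s_i$. So

$$|\hat m|\ge e^{-O(Y\log Y)}\quad\text{on }\partial\Delta. \tag{15}$$

**Step 3: a filter that reproduces the zeros.** Let $V$ be the span of the functions $t^je^{-\zeta t}$, where $\zeta\in\Delta$ is a zero of $\hat m(-s)$ and $j$ is less than its multiplicity. This space is translation invariant and has dimension $n=O(Y)$. It satisfies a Nikolskii inequality of the kind studied in [15]:

$$|e(0)|^2\le\frac{4n}{L}\int_{-L/4}^{L/4}|e|^2\qquad(e\in V).$$

To see this, take an orthonormal basis $e_i$ of $V$ on $[-L/8,L/8]$. At some point of that interval, $\sum|e_i|^2\le4n/L$. Apply Cauchy–Schwarz there, and translate the point to $0$.

By the Riesz representation theorem, there is a filter $\nu$ supported in $[-L/4,L/4]$, with $\|\nu\|^2\lesssim Y/L$, such that $\int\nu e=e(0)$ for all $e\in V$. Hence

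$$E(s)=\frac{1-\hat\nu(s)}{\hat m(-s)}$$

is analytic on $\Delta$. We have $|\hat\nu(s)|\lesssim\sqrt Y\,e^{L|\operatorname{Re}s|/4}$, so Eq. (15) gives

$$|E(s)|\le\exp\big(O(Y\log Y)+L|\operatorname{Re}s|/4\big)\quad\text{on }\partial\Delta. \tag{16}$$

**Step 4: pointwise bounds after smoothing.** Let $g_u=e^{u\partial_t^2}g$ be the Gaussian smoothing of $g$, and put $u_0=(\log L)^3/L$. For $u_0\le u\le1$, take $Y=a(\log L)/u$, where $a$ is a large constant. For large $k$, uniformly in $u$,

$$Y\log Y\le Y\log L=o(L),\qquad uY^2=aY\log L .$$

We claim that

$$|\partial_t^jg_u(t)|\lesssim u^{-j/2}\sqrt{Y/L}\qquad(j=0,1;\ |t|\le L/4). \tag{17}$$

The convolution $\nu*\partial_t^jg_u$ obeys this bound, because $\|\partial_t^jg_u\|\le u^{-j/2}$. It therefore suffices to show that the difference

$$\partial_t^jg_u(t)-(\nu*\partial_t^jg_u)(t)=\frac1{2\pi i}\int_{i\mathbb R}\hat g(s)\big(1-\hat\nu(s)\big)s^je^{us^2+st}ds$$

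is $O(1/L)$.

By Cauchy–Schwarz, the part of the integral outside $\Delta$ is $\lesssim\sqrt Y\,u^{-3/4}e^{-uY^2/2}=O(1/L)$. Inside $\Delta$ we have $\hat g(1-\hat\nu)=\hat\psi E$. Split $\psi$ into its restrictions to $\tau<-L$, $|\tau|\le L$ and $\tau>L$.

- The middle part contributes at most $e^{O(L)-\sqrt k}$, by Eqs. (14) and (16) and the maximum principle.
- The transform of the right part belongs to the Hardy space of the right half-plane, and is $O(\xi^{-1/2}e^{-L\xi})$ at $s=\xi+i\omega$. Move its path to the right half of $\partial\Delta$. There the integrand is bounded by
$$\xi^{-1/2}\exp\big(O(Y\log Y)-L\xi/2-u\omega^2\big).$$
On the vertical side the exponent is at most $o(L)-\lambda L/8$. On the horizontal sides it is at most $(O(1)-a)Y\log L$, where the $O(1)$ is independent of $a$. For large $a$, the contribution is $O(1/L)$.
- The left part is treated in the same way on the left half of $\partial\Delta$.

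This proves Eq. (17).

**Step 5: summing the scales.** The heat equation gives $g=g_1+y'$, where

$$y=-\int_0^1\partial_tg_u\,du\in H^1,\qquad\|y\|\le2 .$$

The part of $y$ with $u<u_0$ has norm at most $2\sqrt{u_0}$. For $|t|\le L/4$, Eq. (17) bounds the remaining part by a constant times

$$\sqrt{\frac{\log L}{L}}\int_{u_0}^1\frac{du}u\le\sqrt{u_0},$$

and it also gives $|g_1|\lesssim\sqrt{u_0}$. Therefore

$$\int e^{-\lambda|t|}(g_1^2+y^2)\,dt\lesssim u_0+e^{-\lambda L/4}\lesssim u_0 .$$

Since $g=A_+y+g_1-wy$, we have $Jg=y+J(g_1-wy)$. The kernel bound following Eq. (3) shows that $J$ is bounded on $L^2(e^{-\lambda|t|}dt)$. By Eq. (7),

$$|\langle g,Cg\rangle|\lesssim u_0\asymp\frac{(\log\log k)^3}{\log k}.\qquad ∎$$

## References

1. B. Agüera y Arcas, A. L. Fairhall and W. Bialek. Computation in a single neuron: Hodgkin and Huxley revisited. *Neural Comput.* 15, 1715 (2003).
2. S. Hong, B. Agüera y Arcas and A. L. Fairhall. Single neuron computation: from dynamical system to feature detector. *Neural Comput.* 19, 3133 (2007).
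3. L. Paninski. The most likely voltage path and large deviations approximations for integrate-and-fire neurons. *J. Comput. Neurosci.* 21, 71 (2006).
4. M. T. Wilson and D. A. Steyn-Ross. Subthreshold dynamics of a single neuron from a Hamiltonian perspective. *Phys. Rev. E* 78, 061908 (2008).
5. M. Famulare and A. L. Fairhall. Feature selection in simple neurons: how coding depends on spiking dynamics. *Neural Comput.* 22 (2010); arXiv:0902.2020.
6. G. Mato and I. Samengo. Type I and type II neuron models are selectively driven by differential stimulus features. *Neural Comput.* 20 (2008); arXiv:0801.3963.
7. G. B. Ermentrout, R. F. Galán and N. N. Urban. Relating neural dynamics to neural coding. *Phys. Rev. Lett.* 99, 248103 (2007).
8. J. G. Arthur, S. D. Burton and G. B. Ermentrout. Stimulus features, resetting curves, and the dependence on adaptation. *J. Comput. Neurosci.* 34 (2013).
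9. M. I. Dykman and V. N. Smelyanskiy. Distribution of fluctuational paths in noise-driven systems. arXiv:0802.4418.
10. Z. N. Aldworth, J. P. Miller, T. Gedeon, G. I. Cummins and A. G. Dimitrov. Dejittered spike-conditioned stimulus waveforms yield improved estimates of neuronal feature selectivity and spike-timing precision of sensory interneurons. *J. Neurosci.* 25, 5323 (2005).
11. A. Iserles and M. Webb. Fast computation of orthogonal systems with a skew-symmetric differentiation matrix. *Comm. Pure Appl. Math.* 74 (2021); arXiv:1911.05583.
12. J. Zittartz and J. S. Langer. Theory of bound states in a random potential. *Phys. Rev.* 148, 741 (1966).
13. F. Cérou, A. Guyader, T. Lelièvre and F. Malrieu. On the length of one-dimensional reactive paths. *ALEA* 10 (2013).
14. G. Freud, A. Giroux and Q. I. Rahman. Sur l'approximation polynomiale avec poids $\exp(-|x|)$. *Canad. J. Math.* 30 (1978).
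15. P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.* 316 (2000).
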